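# Spontaneous firing limits the amplification of weak signals from many noisy ion channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory neurons turn the pooled current of many noisy channels into a change in firing rate. Graf and Machta showed that a neuron at a saddle-node bifurcation does so with high gain, while keeping about two thirds of the information in the current. Here we ask how much better any other mechanism could do with the same channels. We treat the current as a weak signal in Gaussian white noise and read out the firing rate through an exponential time window. Among all stationary sensors with a given spontaneous rate and Fano factor (above that of periodic firing), we prove that the largest linear response is attained by a leaky integrate-and-fire neuron whose membrane time equals the window. For fully resetting sensors, which a spike returns to their least excitable state, we find the exact long-window trade-off between information and irregularity. The fraction of information in their rate vanishes as the Fano factor approaches the Poisson value. For long windows, the saddle-node delivers at least 48% of the rate information accessible to any fully resetting sensor, at every level of readout noise. For short windows, its normal form falls arbitrarily far below the optimum.

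## Main text

**Introduction**

A sensory cell has to preserve the information collected by its receptors, and it has to produce a response large enough for an imprecise downstream circuit to notice. In the pit organ of infrared-sensing snakes both demands are severe. Nerve fibers respond to milli-Kelvin warming [1], although their TRPA1 channels open over a range of about one Kelvin [2].

Graf and Machta [3] proposed that the membrane voltage meets both demands by operating near a saddle-node bifurcation. They introduced the *information fidelity* $J$, the fraction of the information in the channel current that can be recovered from the firing rate. At the bifurcation $J$ is close to $2/3$, and the response is large enough to survive readout noise.

Is this the best that can be done with these channels? A neuron could have another current-voltage curve, many compartments, or feedback from its own spikes. The general limit on such alternatives is the fluctuation-response inequality [4–7], which here reads $J\le1$. It leaves room for a neuron that is lossless, arbitrarily fast and as irregular as a Poisson process.

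In this paper we determine the actual limits for stationary sensors that respond to a weak signal in white noise. We first find the largest linear response compatible with the spontaneous rate and Fano factor, for every duration of an exponential readout window. We then take into account how completely a spike resets the sensor, and obtain a second bound that is exact for long windows. Finally, we measure the bifurcation against both bounds. All proofs are in the Supplemental Material (SM).

**Model definition**

As in Ref. [3], we take the pooled channel noise to be white, with a fixed Fisher information rate $\dot\iota$ about temperature. After normalization, the input is $dW_t+\theta\,dt$. Here $W$ is a standard Brownian motion, and $\theta=\sqrt{\dot\iota}\,\delta T$ is a temperature step applied at time zero.

A *sensor* is any causal mechanism that turns this input into spikes at distinct times $t_k$. It may have arbitrary memory and noise sources of its own, but temperature reaches it only through the input. We assume that for $\theta=0$ it is stationary, fires at a rate $f>0$, and has spike counts of finite variance (SM, Sec. S1).

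Let $n_t$ be the number of spikes in $(0,t]$. A reader with window $\tau$ estimates the rate as

$$\hat f=\frac1\tau\sum_{t_k>0}e^{-t_k/\tau}=\frac1{\tau^2}\int_0^\infty e^{-t/\tau}n_t\,dt .$$

We define the amplification, the Fano factor and the fidelity by

$$A_\tau=\frac{\partial_T\langle\hat f\rangle}{\sqrt{\dot\iota f}},\qquad F_\tau=\frac{2\tau\operatorname{Var}\hat f}{f},\qquad J_\tau=\frac{A_\tau^2}{F_\tau}.\tag{1}$$

All three are evaluated at $\theta=0$, with the derivative taken under the time integral. The fidelity is the squared signal-to-noise ratio of $\hat f$, relative to that of the same window applied directly to the input. A Poisson train has $F_\tau=1$.

We write $A,F,J$ for the limits as $\tau\to\infty$. For a sensor that starts afresh at each spike, $F$ is the squared coefficient of variation of the intervals and $J$ is the fidelity of Ref. [3] (SM, Sec. S2). The scaled readout noise of Ref. [3], with strength $p$, replaces the fidelity by the *accessible fidelity* $A^2/(F+p)$. A precise reader thus benefits from large $J$, and an imprecise one from large $A$.

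From now on we measure time in mean interspike intervals, so that $f=1$, unless physical units are shown.

**A common coordinate for all sensors**

Sensors with different internal variables can be compared through the discounted number of spikes that they are expected to fire,

$$Z_t=\Big\langle\sum_{t_k>t}e^{-(t_k-t)/\tau}\;\Big|\;\text{full history up to }t\Big\rangle .$$

Its time average is $\tau$. Its average just after a spike, $\bar z$, is a Laplace transform of the spontaneous autocorrelogram, and

$$\bar z=\tau+\tfrac12(F_\tau-1).\tag{2}$$

A sensor responds only to the extent that its input moves $Z_t$, so a strong response requires $Z_t$ to diffuse rapidly. This diffusion must be balanced by the spikes, each of which removes one unit from $Z_t$. For every concave function $\varphi$ with a positive, bounded, continuous derivative, the balance gives

$$|A_\tau|\le\int_{\bar z}^{\bar z+1}\varphi(z)\,dz+\Big\langle\frac1{2\varphi'(Z)}-\frac{Z\varphi(Z)}\tau\Big\rangle .\tag{3}$$

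Both of our bounds come from choosing $\varphi$ so that the unknown distribution of $Z$ drops out.

**The leaky integrator gives the largest response**

Define

$$\mathcal E(u)=2\int_0^\infty e^{2us-s^2}ds,\qquad F^{\rm per}_\tau=\coth\frac1{2\tau}-2\tau .$$

The second quantity is the Fano factor of a periodic train with random phase.

**Theorem 1.** *Fix $\tau>0$ and a Fano factor $F_\tau>F_\tau^{\rm per}$, and define $\bar z$ by Eq. 2. There is a unique pair $u_-<u_+$ with*

$$\frac{\mathcal E(u_-)}{\mathcal E(u_+)}=\frac{\bar z}{1+\bar z},\qquad \tau\int_{u_-}^{u_+}\mathcal E(u)\,du=1 .\tag{4}$$

*Every sensor with this Fano factor satisfies*

$$|A_\tau|\le\sqrt\tau\,\big[(1+\bar z)u_+-\bar z\,u_-\big].\tag{5}$$

*The leaky integrate-and-fire neuron $du=-u\,dt/\tau+(dW+\theta\,dt)/\sqrt\tau$, with threshold $u_+$ and reset $u_-$, has unit rate and this Fano factor, and attains equality. A sensor with $F_\tau\le F_\tau^{\rm per}$ has $A_\tau=0$.*

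The right-hand side of Eq. 5 can be evaluated from a recording made without any stimulus. Since it is attained, no better bound exists in terms of the rate and Fano factor. It is strictly stronger than $J_\tau\le1$ at every finite $\tau$. For example, at $F_\tau=1$ the largest fidelity is about $0.66$ for a window of one mean interval, and about $0.235$ for a window ten times shorter.

Intervals may be correlated, so the theorem also applies to any stationary state of a self-tuning sensor with finite count variance.

**Resetting makes irregular firing costly**

Theorem 1 allows a sensor to sink far below its reset state and so remember long stretches of unfavorable input. We quantify this ability by the *depth*

$$r_\tau=\bar z-\operatorname{ess\,inf}Z\ \ge0,$$

and call a sensor *fully resetting* if its depth is zero. In such a sensor, no state promises fewer future spikes than the state just after a spike.

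A sensor that starts afresh at each spike is fully resetting whenever the wait from any state is stochastically no longer than a full interval. This covers every one-variable diffusion reset to the bottom of its range, including the normal form of Ref. [3] without feedback. It also covers order-preserving systems of many variables that fire on entering an upper set of states and are reset to their lowest state.

For real $a$ and $x\ge0$, let

$$Y_a(x)=\frac{2ax-1+e^{-2ax}}{2a^2},\qquad Y_0(x)=x^2 .$$

Denote the inverse function by $\varphi_a$, and set $C_r(a)=\int_r^{r+1}[\varphi_a(y)-ay]\,dy$.

**Theorem 2.** *For every window $\tau$, a sensor of depth at most $r$ satisfies $F_\tau\le2r+1$ and*

$$|A_\tau|\le\tfrac12aF_\tau+C_r(a)\qquad\text{for all real }a.\tag{6}$$

*The bound is exact for long windows. Consider the integrator $dx=a\,dt+dW+\theta\,dt$, with a reflecting floor at $0$, reset $\varphi_a(r)$ and threshold $\varphi_a(r+1)$. As $\tau\to\infty$, its depth tends to $r$ and it attains equality in Eq. 6. As $a$ varies, its Fano factor $F$ takes every value in $(0,2r+1)$.*

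For $a>0$ we have $C_r(a)<1/(2a)$. Replacing $C_r(a)$ by $1/(2a)$ and optimizing over $a$ returns $J_\tau\le1$. Any finite depth therefore tightens that inequality.

For fully resetting sensors the result is explicit. They obey $J_\tau\le J_*(F_\tau)$, where the curve $J_*$ is parametrized by a real number $h$ through

$$F=\frac{2h-5+4(h+1)e^{-h}+e^{-2h}}{(h-1+e^{-h})^2},\qquad FJ_*=\frac{2\,[h-2+(h+2)e^{-h}]^2}{(h-1+e^{-h})^3}.\tag{7}$$

| $F$ | 0.1 | 1/3 | 1/2 | 2/3 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $J_*$ | 0.97 | 0.89 | 0.80 | 2/3 | 0.33 | 0.06 |

As $F\to0$, we have $J_*=1-F/4+O(F^2)$. Regular firing can thus be nearly lossless. The loss of one third found in the regular regime of Ref. [3] is a property of the parabolic drift and can be avoided.

As $F\to1$, on the other hand,

$$J_*\sim(1-F)\ln\frac1{1-F}.$$

The rate of a fully resetting sensor with nearly Poisson counts carries almost none of the information in its input.

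The amplification is largest between these extremes. Setting $a=r=0$ in Eq. 6 and restoring units gives

$$|\partial_T\langle\hat f\rangle|\le\tfrac23\sqrt{\dot\iota f}.\tag{8}$$

For long windows, equality holds for a voltage that diffuses without drift between a floor and a threshold. This sensor has $A=F=J=2/3$.

**How close does the bifurcation come?**

The normal form of Ref. [3] is $du=(u^2+\alpha)\,dt+dW$, with a spike at $+\infty$ and a reset to $-\infty$. We also consider the flatter bottlenecks $du=u^{2k}dt+dW$. In each case the signal adds to the drift, and we rescale to unit firing rate.

**Theorem 3.** *(a) For the bottleneck $u^{2k}$, $k\ge1$, put $m=2k+1$ and $c=\cos(\pi/m)$. For long windows,*

$$A^2=\frac{32\,m^2c^3\,\Gamma(2/m)^2}{(1+c)(1+2c)^2\,\Gamma(1/m)^4},\tag{9}$$

*which tends to the limit $4/9$ set by Eq. 8 as $k\to\infty$.*

*(b) For long windows and every readout noise $p\ge0$, the accessible fidelity of the saddle-node at $\alpha=0$ is at least*

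$$18\pi^2/\Gamma(1/3)^6=0.4806\ldots$$

*times that of any fully resetting sensor. No larger constant works for all $p$.*

*(c) For each fixed $\alpha$, the ratio of the normal form's amplification to the bound in Eq. 5 tends to zero as $\tau\to0$.*

At the bifurcation, $A=0.462$, $F=1/3$ and $J=0.641$. The best fully resetting sensor with the same irregularity has $J=0.893$. Quartic and sextic bottlenecks reach $A=0.615$ and $0.644$, at the cost of tuning more parameters. The saddle-node is thus the first member of a sequence of bifurcations whose amplification approaches the largest value possible under full reset.

For the parameters used in Ref. [3], $\dot\iota\approx7.9\ \mathrm{s^{-1}mK^{-2}}$ and $f=5$ Hz. The saddle-node then has a slope of $2.9$ Hz/mK. No fully resetting mechanism with the same input and resting rate can exceed $4.2$ Hz/mK.

Part (c) holds at any distance from the bifurcation. It reflects the gradual spike onset of the quadratic neuron, whose weak response to fast signals is well known [8].

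**Imperfect resets and discrete channels**

The limit in Eq. 8 tolerates rare excursions below the reset state, as well as the discreteness of channel openings. To describe the latter, we replace $W$ by the score $L_t$, the derivative with respect to $\theta$ of the log-likelihood of the channel history.

**Theorem 4.** *(a) Every white-noise sensor satisfies*

$$|A_\tau|\le\tfrac23+3(\beta/4)^{2/3},\qquad\beta=\langle\max(\bar z-Z,0)\rangle .$$

*(b) Suppose instead that $\partial_\theta\langle n_t\rangle=\langle n_tL_t\rangle$, where $L$ is a martingale with $L_0=0$ whose increments are jointly stationary with the sensor. Assume that its jumps have size at most $\epsilon$ and that its predictable quadratic variation grows at rate at most one. Then Eq. 6 holds for $a\ge0$ with $\epsilon/3$ added to the right-hand side.*

In physical units, suppose that $\dot\iota$ bounds the instantaneous information rate and that every gating rate $\kappa$ obeys $|\partial_T\ln\kappa|\le1/\Delta T$. Then $\epsilon=\sqrt{f/\dot\iota}/\Delta T$, which is below $10^{-3}$ for the values above and $\Delta T=1$ K.

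Under full reset, part (b) gives $|A_\tau|\le(2+\epsilon)/3$. A cell that fires once for each event of a Poisson receptor has $\epsilon=A_\tau=1$ and attains this bound. Such a cell is both Poisson and lossless. The conflict between irregularity and fidelity arises when many weak events have to be pooled into one spike.

**Discussion**

We have compared the bifurcation with all other stationary mechanisms that receive the same white-noise input. For a slow reader, no fully resetting mechanism improves its accessible fidelity by more than a factor of about $2.1$. For a fast reader, a suitably matched leaky integrator outperforms the normal form by an arbitrarily large factor.

The closest general results are the fluctuation-response inequality of Dechant and Sasa [4] and its finite-frequency [5], finite-time [6] and non-Markovian [7] extensions. Our starting point, writing the response as the covariation of a Doob martingale with the input, is standard and is developed systematically in Ref. [6]. Those works bound the covariation by a variance. We additionally use that the output consists of positive unit events, through a test-function argument of the kind familiar from stochastic control. This is what produces attainable bounds for spike trains. Exact fluctuation-response relations are known for specified neuron models [9], and first-passage sensitivities to individual transition rates have been bounded in Ref. [10]. Neither addresses the optimization over mechanisms at given spontaneous statistics.

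The integrator with a floor is the neuron of Fusi and Mattia [11]. With reset to the floor and negative drift, it is also Page's cumulative-sum detector [12], which minimizes the worst-case delay in detecting a Brownian drift [13, 14]. For order-preserving sensors and long windows, the special case in Eq. 8 can be obtained from that classical theorem by letting the drift tend to zero. That theorem places no constraint on the variance, and does not give the curve in Eq. 7, its extension to positive depth, or Theorem 1. Leaky neurons have also been described as approximations to optimal change detectors [15, 16]. Theorem 1 supplies a criterion under which they are exactly optimal.

The bounds can be read in reverse to learn about channels that are hard to count. A fully resetting fiber with measured rate, slope and Fano factor must receive information at a rate $\dot\iota\ge(\partial_Tf)^2/[fFJ_*(F)]$. At $F=0.9$, this is three times the estimate from $J\le1$.

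Our results concern linear response and rate readouts. They do not bound information encoded in finer features of spike timing. We have also not determined the exact optimum when a finite window and a prescribed depth are imposed together. Both Eqs. 5 and 6 hold in that case, but neither need be attained.

## Supplemental Material

We first derive the balance inequality, Eq. 3, and then record formulas for sensors that start afresh at each spike. The remaining sections prove Theorems 1–4 in order.

### S1. The balance inequality

Formally, a sensor consists of a filtration $(\mathcal F_t)_{t\in\mathbb R}$ satisfying the usual conditions, an $\mathcal F_t$-Brownian motion $W$ with $W_0=0$, and an adapted simple point process. The filtration, the increments of $W$ and the spikes are jointly stationary, with $\langle n_1\rangle=1$ and $\langle n_1^2\rangle<\infty$. The signal multiplies probabilities on $\mathcal F_t$, $t\ge0$, by $e^{\theta W_t-\theta^2t/2}$. Hence $\partial_\theta\langle n_t\rangle=\langle n_tW_t\rangle$ and

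$$A_\tau=\tau^{-2}\int_0^\infty e^{-t/\tau}\langle n_tW_t\rangle\,dt.\tag{S1}$$

We write $\langle\cdot\rangle_{\rm sp}$ for the average given a spike at time zero (the Palm average [17]). Square brackets denote quadratic variation and covariation, and $[X]^c$ is the continuous part of $[X]$.

Let $H_t=\sum_{t_k>t}e^{-(t_k-t)/\tau}$, which is square integrable by Minkowski's inequality. Then $\langle H_0\rangle=\tau$, and we set $\bar z=\langle H_0\rangle_{\rm sp}$. This is positive, since almost surely a stationary train has no last spike. Campbell's formula, applied to

$$H_0^2=\sum_{t_k>0}e^{-2t_k/\tau}(1+2H_{t_k}),$$

gives $\langle H_0^2\rangle=\tau(1+2\bar z)/2$. Since $F_\tau=2\operatorname{Var}(H_0)/\tau$, Eq. 2 follows.

Consider the right-continuous, square-integrable martingale

$$K_t=\langle H_0\mid\mathcal F_t\rangle=\int_0^te^{-s/\tau}dn_s+e^{-t/\tau}Z_t .$$

With $X_t=\int_0^te^{s/\tau}dK_s$, we obtain

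$$dZ_t=Z_t\,dt/\tau+dX_t-dn_t.\tag{S2}$$

The process $Z$ is stationary and nonnegative, and $\sup_{0\le t\le1}Z_t$ is square integrable by Doob's inequality. Optional stopping gives $Z_{t_k}=\langle H_{t_k}\mid\mathcal F_{t_k}\rangle$, so $\langle Z_0\rangle_{\rm sp}=\bar z$.

By Eq. S2, $X$ has stationary increments. Thus $\langle[X,W]_t\rangle=wt$ for a constant $w$, and $\langle K_tW_t\rangle=w\tau(1-e^{-t/\tau})$. We can also write

$$K_t=e^{-t/\tau}(n_t+Z_t)+\tau^{-1}\int_0^te^{-s/\tau}n_s\,ds .$$

Multiply by $W_t$, use $\langle n_sW_t\rangle=\langle n_sW_s\rangle$ for $s\le t$, and let $t\to\infty$. Comparison with Eq. S1 shows that

$$A_\tau=w=\langle[X,W]_1\rangle.\tag{S3}$$

Since $\operatorname{Var}H_0=\operatorname{Var}Z+\tau\langle[X]_1\rangle/2$, the Cauchy–Schwarz inequality recovers the known bound

$$A_\tau^2\le F_\tau-2\operatorname{Var}(Z)/\tau.\tag{S4}$$

Now let $\varphi:\mathbb R\to\mathbb R$ be as in Eq. 3, and let $\Psi'=\varphi$. Define

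$$D(z,d)=\Psi(z+d)-\Psi(z)-\varphi(z)d\ge0,\qquad g(z)=\Psi(z+1)-\Psi(z).$$

Itô's formula, together with $Z_{s-}+\Delta X_s=Z_s+\Delta n_s$, gives

$$\begin{aligned}\Psi(Z_1)-\Psi(Z_0)={}&\int_0^1\frac{Z_s\varphi(Z_s)}\tau ds+\int_0^1\varphi(Z_{s-})\,dX_s+\frac12\int_0^1\varphi'(Z_s)\,d[X]^c_s\\&+\sum_{0<s\le1}D(Z_{s-},\Delta X_s)-\sum_{0<t_k\le1}g(Z_{t_k}).\end{aligned}$$

Every term is integrable, because $\varphi$ and $g$ grow at most linearly and $D(z,d)\le\text{const}\cdot d^2$. The square root of the quadratic variation of the stochastic integral is at most $\text{const}\cdot(1+\sup Z)[X]_1^{1/2}$, which is integrable. By the Burkholder–Davis–Gundy inequality, that integral has mean zero. The left-hand side has mean zero by stationarity.

The last sum has mean $\langle g(Z_0)\rangle_{\rm sp}$. Since $g$ is concave, Jensen's inequality bounds this by $g(\bar z)$. This step is what allows the state after a spike to depend on the past. We arrive at

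$$\Big\langle\frac12\int_0^1\varphi'(Z_s)\,d[X]^c_s+\sum_{0<s\le1}D(Z_{s-},\Delta X_s)\Big\rangle\le g(\bar z)-\frac{\langle Z\varphi(Z)\rangle}\tau.\tag{S5}$$

Because $W$ is continuous, the Kunita–Watanabe inequality gives

$$|[X,W]_1|\le\frac12\int_0^1\varphi'(Z_s)\,d[X]^c_s+\int_0^1\frac{ds}{2\varphi'(Z_s)}.\tag{S6}$$

Equations S3, S5 and S6 prove Eq. 3.

### S2. Sensors that start afresh at each spike

Suppose that the input and spikes following a spike are independent of the preceding history and always have the same law. Let $t_1$ be the interval after a spike at zero, and let $q=\langle e^{-t_1/\tau}\rangle_{\rm sp}$. Then

$$\bar z=\frac q{1-q},\qquad Z_t=(1+\bar z)\,\big\langle e^{-(\text{wait for the next spike})/\tau}\mid\mathcal F_t\big\rangle.\tag{S7}$$

This proves the criterion for full reset stated in the main text.

To compute the response, define $V_t=\int_{-\infty}^te^{-(t-s)/\tau}dW_s$. Optional stopping gives $\langle n_tW_t\rangle=\langle\sum_{0<t_k\le t}W_{t_k}\rangle$. Equation S1 and Campbell's formula then yield

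$$A_\tau=\tau^{-1}\int_0^\infty e^{-t/\tau}\langle W_0-W_{-t}\rangle_{\rm sp}\,dt=\langle V_0\rangle_{\rm sp}.$$

The exchanges of integration are justified because $\langle n_t\sup_{0\le s\le t}|W_s|\rangle$ grows at most polynomially.

Under the Palm average, $V_0$ and $V_{t_1}$ have the same mean, and $V_0$ is independent of $t_1$. Therefore

$$(1-q)A_\tau=\Big\langle e^{-t_1/\tau}\int_0^{t_1}e^{s/\tau}dW_s\Big\rangle_{\rm sp}=-\frac1\tau\Big\langle\int_0^{t_1}e^{-(t_1-s)/\tau}W_s\,ds\Big\rangle_{\rm sp}.\tag{S8}$$

The last step uses integration by parts and Wald's identity $\langle W_{t_1}\rangle_{\rm sp}=0$.

If $t_1$ has finite variance, then $q=1-1/\tau+\langle t_1^2\rangle_{\rm sp}/(2\tau^2)+o(\tau^{-2})$. Equation 2 and dominated convergence in Eq. S8 give

$$F=\operatorname{Var}t_1,\qquad A=-\Big\langle\int_0^{t_1}W_s\,ds\Big\rangle_{\rm sp}=-\langle t_1W_{t_1}\rangle_{\rm sp}.\tag{S9}$$

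If $t_1$ also has an exponential moment, Girsanov's theorem identifies the last expression with $-\partial_\theta\langle t_1\rangle_{\rm sp}$. In arbitrary time units, with mean interval $M(\theta)$, this reads $A=-M'/M^{3/2}$. Hence $J=M'^2/(M\operatorname{Var}t_1)$, as in Ref. [3]. The exponential moment exists whenever the mean wait is bounded over all states, as it is for the diffusions in Secs. S4 and S5.

### S3. Proof of Theorem 1

The function $\mathcal E$ is an increasing convex bijection from $\mathbb R$ to $(0,\infty)$, and

$$\tfrac12\mathcal E'-u\mathcal E=1.\tag{S10}$$

As $u\to-\infty$, we have $\mathcal E\sim1/|u|$ and $\mathcal E'\sim1/u^2$.

For an arbitrary sensor, put $q=\bar z/(1+\bar z)$ and choose any pair with $\mathcal E(u_-)=q\,\mathcal E(u_+)$. Set $b=(1+\bar z)/\mathcal E(u_+)$ and

$$\varphi(z)=\sqrt\tau\,\mathcal E^{-1}(z/b),\qquad z>0.$$

This function is concave. By Eq. S10, the quantity averaged in Eq. 3 equals the constant $b/\sqrt\tau$.

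To meet the hypotheses of Eq. 3, replace $\varphi$ by its tangent line below some $\delta\in(0,\bar z)$. The tangent lies above $\varphi$. For $0\le z<\delta$, the averaged quantity is therefore at most $b/\sqrt\tau+1/(2\varphi'(\delta))$, and the excess tends to zero with $\delta$. Integrating $\varphi$ by parts, we find

$$|A_\tau|\le\sqrt\tau\,[(1+\bar z)u_+-\bar zu_-]+\frac b{\sqrt\tau}\Big(1-\tau\int_{u_-}^{u_+}\mathcal E\,du\Big).\tag{S11}$$

It remains to choose the pair. Sampford [18] proved that the reciprocal of $e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$ is strictly convex on $\mathbb R$. Equivalently, $1/\mathcal E$ is strictly convex. Thus $R=\mathcal E^2/\mathcal E'$ is strictly increasing, with limits $1$ at $-\infty$ and $\infty$ at $+\infty$. Since

$$\int_{u_-}^{u_+}\mathcal E\,du=\int_{u_-}^{u_+}R\;d\ln\mathcal E,\tag{S12}$$

this integral increases strictly from $\ln(1/q)$ to $\infty$ as $u_+$ runs over $\mathbb R$ at fixed $q$. Equation 4 therefore has a unique solution exactly when $\tau\ln(1/q)<1$. By Eq. 2, this is the condition $F_\tau>F_\tau^{\rm per}$. For that solution, Eq. S11 becomes Eq. 5.

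If instead $\tau\ln(1/q)\ge1$, the last term of Eq. S11 is negative for every pair. By Eq. S10, the first term equals

$$\tfrac12\sqrt\tau\,(1+\bar z)\,\frac{\mathcal E'(u_+)-\mathcal E'(u_-)}{\mathcal E(u_+)},$$

which tends to zero as $u_+\to-\infty$. Hence $A_\tau=0$.

Finally, consider the leaky neuron in the theorem. Its mean interval is $\tau\int_{u_-}^{u_+}\mathcal E\,du=1$, by Siegert's formula [19]. Differentiating Eq. S10 shows that $e^{-t/\tau}\mathcal E(u_t)$ is a bounded martingale until threshold. Thus $\langle e^{-t_1/\tau}\rangle_{\rm sp}=q$, and the neuron has the required Fano factor. Solving its linear equation of motion gives

$$e^{-t_1/\tau}\int_0^{t_1}e^{s/\tau}dW_s=\sqrt\tau\,(u_+-u_-e^{-t_1/\tau}).$$

By Eq. S8, $A_\tau=\sqrt\tau(u_+-qu_-)/(1-q)$, which is equality in Eq. 5. Its $Z=b\,\mathcal E(u)$ is not constant, so Eq. S4 shows that the bound lies strictly below $\sqrt{F_\tau}$.

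### S4. Proof of Theorem 2

**The bound.** The inequality $F_\tau\le2r+1$ follows from $\tau=\langle Z\rangle\ge\bar z-r$ and Eq. 2.

The function $Y_a$ is an increasing convex bijection of $[0,\infty)$, with

$$Y_a'(0)=0,\qquad\tfrac12Y_a'+aY_a=x,\qquad\tfrac12Y_a''+aY_a'=1.\tag{S13}$$

In particular, $\varphi_a(y)-ay=\tfrac12Y_a'(\varphi_a(y))$. This is nonnegative, and it is smaller than $1/(2a)$ when $a>0$.

Fix $\delta>0$ and put $y(z)=z-\bar z+r+\delta$. Choose $\varphi(z)=\varphi_a(y(z))$ where $y\ge\delta$, continued below by its tangent line. Since $\varphi$ increases, $Z$ and $\varphi(Z)$ have nonnegative covariance. Therefore $\langle Z\varphi(Z)\rangle/\tau\ge\langle\varphi(Z)\rangle$, and Eq. 3 implies

$$|A_\tau|\le\int_{r+\delta}^{r+\delta+1}\varphi_a(y)\,dy+\Big\langle\frac1{2\varphi'(Z)}-\varphi(Z)\Big\rangle.\tag{S14}$$

The depth assumption gives $y(Z)\ge\delta$ almost surely. By Eq. S13, the last average is then

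$$-a\langle y(Z)\rangle=-a\big[r+\delta+\tfrac12(1-F_\tau)\big].$$

Thus $|A_\tau|\le aF_\tau/2+C_{r+\delta}(a)$. Letting $\delta\to0$ proves Eq. 6.

**Equality.** Write $x_-=\varphi_a(r)$ and $x_+=\varphi_a(r+1)$. For the reflected integrator, Eq. S13 gives $dY_a(x_t)=dt+Y_a'(x_t)\,dW_t$ between spikes. The mean wait from $x$ is therefore $r+1-Y_a(x)$, and the firing rate is one.

By Eq. S7, the depth is $(q-q_0)/(1-q)$, where $q_0$ is the analog of $q$ for a start at the floor. The corresponding mean waits are $1$ and $r+1$, so the depth tends to $r$. For $r=0$ it is exactly zero.

Over one interval, $1-t_1=\int_0^{t_1}Y_a'(x_t)\,dW_t$. Equation S9 then gives

$$A=\Big\langle\int_0^{t_1}Y_a'(x_t)\,dt\Big\rangle_{\rm sp},\qquad F=\Big\langle\int_0^{t_1}Y_a'(x_t)^2\,dt\Big\rangle_{\rm sp}.\tag{S15}$$

Let $Q'=Y_a'^2/2$. Then $Q'(0)=0$ and $\tfrac12Q''+aQ'=Y_a'-\tfrac12aY_a'^2$. Dynkin's formula yields

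$$A-\tfrac12aF=Q(x_+)-Q(x_-)=C_r(a),$$

which is the claimed equality.

**Range of the Fano factor.** Denote these limiting values by $A(a)$ and $F(a)$. Equation 6 shows that $A(a)-\tfrac12a'F(a)\le C_r(a')$ for every $a'$, with equality at $a'=a$. Since $C_r$ is smooth, $F(a)=-2C_r'(a)$ is continuous. Taking $a'=0$ also gives $A(a)\le C_r(0)$.

For $a>0$, the inequality $C_r(a)\ge0$ implies $F(a)\le2C_r(0)/a$. For $a<0$, the inequality $C_r(a)\ge|a|(r+\tfrac12)$ implies $2r+1-F(a)\le2C_r(0)/|a|$. By continuity, $F(a)$ takes every value in $(0,2r+1)$.

**Full reset.** For $r=0$, the mean time per interval spent near $x$ has a density $G(x)$. It solves the unit-flux equation $aG-G'/2=1$ with $G(x_+)=0$, so $G(x)=Y_a'(x_+-x)$. Put $h=2ax_+$. The integrals in Eq. S15 become

$$A=\frac{h-2+(h+2)e^{-h}}{2a^3},\qquad F=\frac{2h-5+4(h+1)e^{-h}+e^{-2h}}{4a^4}.$$

The condition $Y_a(x_+)=1$ reads $2a^2=h-1+e^{-h}$, which gives Eq. 7. The value at $h=0$ is defined by continuity.

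As $h\to\infty$, we have $F=2/h+O(h^{-2})$ and $J_*=1-1/(2h)+O(h^{-2})$. As $h\to-\infty$, we have $1-F\sim2|h|e^{-|h|}$ and $J_*\sim2h^2e^{-|h|}$. These give the two limits stated in the main text.

### S5. Proof of Theorem 3

**(a)** Brownian rescaling leaves $A$ unchanged, so we may take the drift to be $\tfrac m2u^{m-1}+\theta$. The mean passage time is

$$M(\theta)=2\iint_{x<y}e^{x^m-y^m-2\theta(y-x)}\,dx\,dy .$$

At $\theta=0$ we need the double integral with weights $1$ and $y-x$. Write $\Gamma_j=\Gamma(j/m)$. The quadrant $x<0<y$ contributes $\Gamma_1^2/m^2$ and $2\Gamma_1\Gamma_2/m^2$, respectively.

The two remaining wedges contribute equally. In the wedge $0<x<y$, substitute $x=sy$ and integrate over $y$. The contributions are

$$\frac{\Gamma_2}m\int_0^1\frac{ds}{(1-s^m)^{2/m}}=\frac{\Gamma_1^2}{2c\,m^2},\qquad\frac{\Gamma_3}m\int_0^1\frac{(1-s)\,ds}{(1-s^m)^{3/m}}=\frac{\Gamma_1\Gamma_2}{(1+2c)\,m^2}.$$

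Here we used Euler's beta integral and reflection formula. For $m=3$, the second identity follows directly from $\int_0^1ds/(1+s+s^2)=\pi/(3\sqrt3)$. Adding the regions gives

$$M=\frac{2\Gamma_1^2(1+c)}{m^2c},\qquad-M'=\frac{16\,\Gamma_1\Gamma_2(1+c)}{m^2(1+2c)}.$$

Equation 9 is $A^2=M'^2/M^3$. Its limit follows from $c\to1$ and $\Gamma_j\sim m/j$.

**(b)** For $m=3$, Eq. 9 reduces to $A_{\rm SN}^2=8\pi^2/\Gamma(1/3)^6$. At $\alpha=0$, the interval variance of the normal form is exactly one third of the squared mean [20, 21], so $F=1/3$.

Every fully resetting competitor has $A^2\le F$ and $A^2\le4/9$. Its accessible fidelity is therefore at most $1/(1+9p/4)$. The ratio in question is at least

$$\frac94A_{\rm SN}^2\,\frac{4/9+p}{1/3+p}\ \ge\ \frac94A_{\rm SN}^2=\frac{18\pi^2}{\Gamma(1/3)^6}.$$

Comparison with the driftless integrator as $p\to\infty$ shows that the constant is optimal.

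**(c)** For the normal form, $Z$ is a bounded, smooth, increasing function of $u$, and $dX=Z'(u)\,dW$. The stationary density is

$$P(u)\propto\int_0^\infty e^{-2y(\alpha+u^2+uy+y^2/3)}\,dy .$$

For large $|u|$, the expression in parentheses lies between $u^2/5$ and $3u^2+y^2$. Hence $P$ is bounded above and below by positive multiples of $u^{-2}$, while $P'=O(|u|^{-3})$. It follows that $|P'|/P$ is bounded on $\mathbb R$. Up to the fixed factor from our choice of time unit, Eq. S3 gives

$$A_\tau=\int Z'P\,du=-\int ZP'\,du\le\text{const}\cdot\langle Z\rangle=O(\tau).$$

The intervals of this diffusion can be arbitrarily short. Indeed, the mean passage times from $-\infty$ to $-U$ and from $U$ to $\infty$ vanish as $U\to\infty$, and $[-U,U]$ can be crossed in any positive time with positive probability. Consequently $\tau\ln(1/q)\to0$ as $\tau\to0$, and Eq. 4 has a solution for small $\tau$.

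Equations 4 and S12 give $1\le\tau\ln(1/q)\,R(u_+)$, so $u_+\to\infty$. The bound in Eq. 5 is at least $\sqrt\tau\,u_+$. The ratio of $A_\tau$ to this bound is therefore $o(\sqrt\tau)$.

### S6. Proof of Theorem 4

**(a)** Equation S14 was derived without the depth assumption. Apply it with $a=r=0$. The averaged quantity is zero for $Z\ge\bar z$ and equals $(\bar z-Z)/(2\sqrt\delta)$ otherwise. Since $\int_\delta^{1+\delta}\sqrt y\,dy\le\tfrac23+\delta$,

$$|A_\tau|\le\frac23+\delta+\frac\beta{2\sqrt\delta}.$$

Choose $\delta=(\beta/4)^{2/3}$, or let $\delta\to0$ if $\beta=0$.

**(b)** The derivation of Eq. S3 now gives $A_\tau=\langle[X,L]_1\rangle$, and Eq. S5 is unchanged. Only Eq. S6 needs to be replaced.

Use the function $\varphi$ of Sec. S4, and let $Y$ be its inverse on $\mathbb R$. For $a\ge0$ we have $Y_a''=2e^{-2ax}\le2$, so $Y'$ is Lipschitz with constant $2$.

Fix $z$ and put $x=\varphi(z)$. The maximum of $\lambda d-D(z,d)$ over $d$ is attained at $d=Y(x+\lambda)-Y(x)$. This maximum vanishes at $\lambda=0$, and its derivative with respect to $\lambda$ is the maximizing $d$. Hence

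$$\lambda d-D(z,d)\le\int_0^\lambda[Y(x+s)-Y(x)]\,ds\le\frac{\lambda^2}{2\varphi'(z)}+\frac{|\lambda|^3}3 .$$

Apply this at every jump, with $z=Z_{s-}$, $d=\Delta X_s$ and $\lambda=\pm\Delta L_s$. Treating the continuous parts as in Eq. S6, we obtain

$$|[X,L]_1|\le\frac12\int_0^1\varphi'(Z_s)\,d[X]_s^c+\sum_{0<s\le1}D(Z_{s-},\Delta X_s)+\int_0^1\Big(\frac1{2\varphi'(Z_{s-})}+\frac\epsilon3\Big)d[L]_s .$$

The last integrand is nonnegative and predictable, so that integral has mean at most $\langle1/(2\varphi'(Z))\rangle+\epsilon/3$. Together with Eq. S5, this proves Eq. 3 with an additional $\epsilon/3$ for this choice of $\varphi$. The proof of the bound in Sec. S4 then applies unchanged.
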